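# The Minimax Rate for the Noise Radius in Interior Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal M\subset\mathbb R^d$, $d\ge2$, be an unknown compact set with empty interior and reach at least $R_0$. We observe $n$ independent points from an unknown density, supported on the parallel set $B(\mathcal M,R)$ and bounded below there by a small constant. We show that the minimax rate for estimating the noise radius $R$, over a compact subinterval of $(0,R_0)$, is $n^{-2/(d+1)}e^{-\Theta(\sqrt{\log n})}$. For closed manifolds of known dimension $k\ge1$ it is $n^{-2/(k+2)}e^{-\Theta(\sqrt{\log n})}$. The first part of the paper shows that the thinnest tube fitting the sample attains these rates. The second constructs two random families of tubes with different radii whose samples cannot be told apart. This construction uses the fact that the model puts no upper bound on the density.

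## 1 Introduction

Data with a low dimensional structure are usually observed near that structure rather than on it. In the parallel model, the sample fills the set $B(\mathcal M,R)$ of points within distance $R$ of a compact set $\mathcal M$ of positive reach, and its density is only assumed to be bounded below. Estimating the thickness of this support serves two purposes. If $\mathcal M$ has empty interior, it measures the noise. If $R$ is known, it reveals whether $\mathcal M$ has interior points.

Aaron, Cholaquidis & Cuevas [2] estimated $R$ with error $O((\log n/n)^{1/d})$, and Picado & Oliveira [9, Theorem 3.3] extended this result to dependent samples. The best rate we know of is that of a second estimator in [2, Theorem 4], based on the $r$-convex hull, and it is at best $(\log n/n)^{2/(d+1)}$. Aaron [1] obtained this last rate for the medial axis of the support. Genovese, Perone-Pacifico, Verdinelli & Wasserman [8] showed that a $k$-manifold observed with uniform perpendicular noise has minimax rate $n^{-2/(k+2)}$, up to logarithms.

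These results do not say how well $R$ can be estimated, since $R$ is a single number, about which every part of the tube is informative. Indeed, under a uniform intensity, the volume of a support can be estimated polynomially faster than the support itself (Reiß & Selk [10]; Arias-Castro, Pateiro-López & Rodríguez-Casal [3]).

We prove that the known rates for $R$ can be improved by more than any power of $\log n$, but that the exponent $2/(d+1)$ cannot be improved. With fixed bounds on the reach and the radius, and a small enough lower bound on the density, the minimax risk lies between
$$n^{-2/(d+1)}e^{-C\sqrt{\log n}}\qquad\text{and}\qquad n^{-2/(d+1)}e^{-c\sqrt{\log n}}.$$
For closed manifolds of known dimension $k\ge1$, the same holds with $k+2$ in place of $d+1$. The upper bound also covers the dependent samples of [9], while the lower bound holds already for independent ones.

Informally, the second factor arises because a thin tube can bend so as to contain any few points of a thicker one. It takes about $K$ points, placed at geometrically decreasing scales, to gain a factor $e^{-K}$ in accuracy. Such a configuration has probability $e^{-\Theta(K^2)}$ at a given location, and there are polynomially many locations.

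The lower bound borrows two devices. One is the matching of Poisson mixtures used by Wu & Yang [11] for the support size of a discrete law. The other is the logarithmic method of Bentley & Saxe [4] for dynamic data structures, which we use to control curvature.

## 2 Background

We collect the geometric facts to be used and then define the models. We write $B(S,r)=\{y:\operatorname{dist}(y,S)\le r\}$, $d_H$ for the Hausdorff distance, $\Pi_T$ for the orthogonal projection onto a subspace $T$, and $\omega_d$ for the volume of the unit ball. The unit of length is chosen so that $R_0=1$.

**Definition 2.1.** The reach of a compact set $\mathcal M$ is the supremum of the $r$ such that every $y$ with $\operatorname{dist}(y,\mathcal M)<r$ has a unique nearest point $\pi(y)\in\mathcal M$. For $x\in\mathcal M$, the cone $\operatorname{Tan}(\mathcal M,x)$ is generated by the limits of $(z-x)/|z-x|$ as $z\to x$ in $\mathcal M$. Its polar cone is $\operatorname{Nor}(\mathcal M,x)$, whose elements are called normals.

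**Theorem 2.1** (Federer [7, Theorems 4.8 and 4.19]). *Let $\operatorname{reach}(\mathcal M)\ge1$.*

1. *A unit vector $v$ is a normal at $x$ if and only if $\operatorname{dist}(x+sv,\mathcal M)=s$ for $0\le s\le1$. Equivalently, $\langle z-x,v\rangle\le|z-x|^2/2$ for all $z\in\mathcal M$.*
2. *Where $0<\operatorname{dist}(y,\mathcal M)<1$, the distance is $C^1$. Its gradient is $(y-\pi(y))/|y-\pi(y)|$, a normal at $\pi(y)$.*
3. *For $r<1$, the map $\pi$ is $(1-r)^{-1}$-Lipschitz on $B(\mathcal M,r)$.*
4. *If $\Phi$ is a diffeomorphism of $\mathbb R^d$ and $\Phi,\Phi^{-1},D\Phi$ have Lipschitz constants $L_1,L_2,L_3$, then $\operatorname{reach}\Phi(\mathcal M)\ge L_2^{-2}(L_1/\operatorname{reach}(\mathcal M)+L_3)^{-1}$.*

**Definition 2.2.** A set of reach at least $1$ is *$k$-regular* if all its normal cones are linear subspaces of dimension $d-k$. A *corner* is a point whose normal cone contains a half-plane $\{se+s'e':s\in\mathbb R,\ s'\ge0\}$, with $e,e'$ orthonormal.

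**Proposition 2.1.** *Let $\operatorname{reach}(\mathcal M)\ge1$.*

1. *If $\mathcal M$ has empty interior, every normal cone contains a line. Hence $\mathcal M$ either has a corner or is $(d-1)$-regular.*
2. *If $\mathcal M$ is $k$-regular and $t\in\operatorname{Tan}(\mathcal M,x)$ is a unit vector, then $\operatorname{dist}(x+st,\mathcal M)\le2s^2$ for $0\le s<1$.*

Proof:

1. Suppose that $\operatorname{Nor}(\mathcal M,x)$ contains no line. Then there are a unit vector $t$ and $a>0$ such that $\langle t,v\rangle<-a$ for every unit normal $v$ at $x$. By Theorem 2.1(1) and compactness, the same holds at all points of $\mathcal M$ near $x$. Thus, near $x$, the distance to $\mathcal M$ decreases at rate at least $a$ in the direction $t$ wherever it is positive. It follows that $B(x+st,as)\subset\mathcal M$ for small $s$, a contradiction.

2. Let $\varphi(s)=\operatorname{dist}(x+st,\mathcal M)$. Where $\varphi>0$, write $x+st=p+\varphi u$ with $p=\pi(x+st)$. Then $\varphi'=\langle u,t\rangle$, so $\varphi-s\varphi'=\langle u,x-p\rangle$. Both $u$ and $-u$ are normals at $p$, and $|x-p|\le2s$, so $|\varphi-s\varphi'|\le2s^2$. Therefore $|(\varphi/s)'|\le2$ almost everywhere. Since $t$ is tangent, $\liminf_{s\to0}\varphi(s)/s=0$, and the claim follows. $\Box$

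**Definition 2.3.** Fix $d\ge2$, $0<R_-<R_+<1$ and $f_0>0$. A *model* is given by a class $\mathfrak M$ and an integer $k$, of one of the following two kinds.

- In the *general model*, $\mathfrak M$ consists of all nonempty compact sets with empty interior and reach at least $1$, and $k=d-1$.
- In the *$k$-manifold model*, where $1\le k\le d-1$, $\mathfrak M$ consists of all compact $k$-dimensional $C^2$ submanifolds without boundary and with reach at least $1$.

In both cases, $\mathcal P$ is the set of laws having support $B(\mathcal M,R)$, for some $\mathcal M\in\mathfrak M$ and $R\in[R_-,R_+]$, and a density at least $f_0$ on that support. We put
$$\varepsilon_n(c)=n^{-2/(k+2)}e^{-c\sqrt{\log n}}.$$

The law determines $R$: by Theorem 2.1 and Proposition 2.1(1), it is the largest radius of a ball contained in the support.

Let $R_*=(1+R_+)/2$. If $v$ is a unit normal of $\mathcal M\in\mathfrak M$ at $p$, the open unit ball centred at $p+v$ misses $\mathcal M$. Hence, for $w\perp v$ and $r\le R_*$,
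$$\operatorname{dist}(p+rv+w,\mathcal M)\ge1-\sqrt{(1-r)^2+|w|^2}\ge r-\frac{|w|^2}{1-R_+}.\tag{1}$$

**Note:** The letters $c,C$ denote positive constants depending only on $d,R_-,R_+,f_0$, which may change from line to line. Throughout, $n$ is large enough, uniformly over the model.

## 3 Estimating the Radius

We take the thinnest tube that contains the sample and has no large empty region. Let $\mathcal X_n=\{X_1,\dots,X_n\}$ and $H=n^{-2/(d+1)}\log n$.

**Definition 3.1.** A pair $(\mathcal M',R')\in\mathfrak M\times[R_-,R_+]$ is *admissible* if

1. $\mathcal X_n\subset B(\mathcal M',R')$;
2. for every $z\in\mathcal M'$, unit vector $u$ and $r\in[0,R']$, some sample point has the form $z+su+w$, with $|s-r|\le H$, $w\perp u$ and $|w|^2\le H$.

The estimator $\hat R_n$ is the infimum of $R'$ over admissible pairs, or $R_+$ if there are none.

The sublevel sets of $\hat R_n$ are analytic, so it is universally measurable. It uses $\mathfrak M$ and $R_\pm$, but not $f_0$. We make no claim about its computational cost.

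**Theorem 3.1.** *In either model there is $c_*>0$ such that, for every $\beta>0$ and all large $n$, an independent sample from any $P\in\mathcal P$ satisfies*
$$\Pr\big(R-\varepsilon_n(c_*)\le\hat R_n\le R\big)\ge1-n^{-\beta}.$$

An $\mathcal{AI}(\alpha_n)$ sample in the sense of [9] has joint density at most $1+\alpha_n$ times the product of its marginals. With marginals $P$, the failure probability is then at most $(1+\alpha_n)n^{-\beta}$. So the bounds hold eventually almost surely whenever $\alpha_n$ grows at most polynomially, as it does in [9, Theorem 3.3].

We prove the theorem through four lemmas. Let $(\mathcal M,R)$ be the true pair, $S=B(\mathcal M,R)$ and $\varepsilon=\varepsilon_n(c_*)$. The constant $c_*$ is chosen last, and no other constant depends on it.

Call a set *simple* if it is defined by at most six polynomial inequalities of degree at most two. Let $\mathcal E_n$ be the event that every simple subset of $S$ of volume at least $(\log n)^{5/4}/n$ meets $\mathcal X_n$.

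**Lemma 3.1.** *For every $\beta$, $\Pr(\mathcal E_n^c)=O(n^{-\beta})$. On $\mathcal E_n$, the pair $(\mathcal M,R)$ is admissible.*

Proof: Simple sets have a finite VC dimension $D$. By Blumer, Ehrenfeucht, Haussler & Warmuth [5], for $n\ge\max\{D,8/a\}$, the probability that a simple set of mass at least $a$ misses the sample is at most $2(2en/D)^D2^{-an/2}$. Take $a=f_0(\log n)^{5/4}/n$.

Given $z,u,r$, the points $z+su+w$ with $r-H\le s\le r-H/2$, $w\perp u$ and $|w|^2\le R_-H/2$ form a simple subset of $B(z,R)$. Its volume is at least $cH^{(d+1)/2}\ge c(\log n)^{3/2}/n$. $\Box$

**Lemma 3.2.** *If $(\mathcal M,R)$ and $(\mathcal M',R')$ are admissible, then $d_H(\mathcal M,\mathcal M')\le CH$.*

Proof: Let $z\in\mathcal M$ and $b=\operatorname{dist}(z,\mathcal M')$. Condition 2 with $r=0$ gives $b\le R'+2\sqrt H<R_*-H$. Write $z=p+bu$, with $u$ a unit normal of $\mathcal M'$ at $p$. If $b=0$, such a normal exists by Proposition 2.1(1).

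Apply condition 2 to $z$, $u$ and $r=\min\{R,R_*-H-b\}$. The resulting sample point lies in $B(\mathcal M',R')$, so (1) gives $R'\ge b+r-CH$. Since $R'\le R_+<R_*$, this forces $r=R$. Thus
$$\sup_{z\in\mathcal M}\operatorname{dist}(z,\mathcal M')\le R'-R+CH.$$
Exchange the two pairs and add the inequalities. $\Box$

### 3.1 Candidates with corners

This case occurs only in the general model, so here $k=d-1$.

**Lemma 3.3.** *Assume $\mathcal E_n$, and let $(\mathcal M',R')$ be admissible.*

1. *If $\mathcal M'$ has a corner, then $R'>R-\varepsilon$.*
2. *Otherwise, both $\mathcal M'$ and $\mathcal M$ are $(d-1)$-regular.*

Proof:

1. Let $p$ be a corner with vectors $e,e'$, and put $N=\operatorname{span}(e,e')$ and $T=N^\perp$. Take $z\in\mathcal M$ with $|z-p|\le CH$, and choose the sign of $e$ so that $\langle z-p,e\rangle\ge0$. For a small constant $a>0$, consider the points $y=z+w$ with
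$$R-a\varepsilon\le|w|\le R,\quad|\Pi_Tw|^2\le a\varepsilon,\quad\langle w,e\rangle\ge0,\quad0\le\langle w,e'\rangle\le a\varepsilon/H.$$
They form a simple subset of $S$, with volume at least of order $\varepsilon^{(d+2)/2}/H=n^{-d/(d+1)-o(1)}$. So one of them is a sample point.

   For this point, $v=\Pi_Nw/|\Pi_Nw|$ is a normal of $\mathcal M'$ at $p$. With $C$ independent of $a$, we have $\langle z-p,v\rangle\ge-Ca\varepsilon$ and $|\Pi_Nw|\ge R-Ca\varepsilon$. The component of $y-p$ orthogonal to $v$ has length at most $\sqrt{a\varepsilon}+CH$. Since $H^2=o(\varepsilon)$, inequality (1) gives $R'\ge R-Ca\varepsilon$. This exceeds $R-\varepsilon$ for small $a$.

2. By Proposition 2.1(1), it suffices to exclude a corner $x$ of $\mathcal M$. Take $x'\in\mathcal M'$ with $|x-x'|\le CH$. The hyperplane $\operatorname{Tan}(\mathcal M',x')$ contains a unit vector $t$ from the half-plane of normals at $x$. Then $\operatorname{dist}(x+t/4,\mathcal M)=1/4$, whereas $\operatorname{dist}(x'+t/4,\mathcal M')\le1/8$ by Proposition 2.1(2). This contradicts Lemma 3.2. $\Box$

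### 3.2 Candidates without corners

A *frame* is a triple $(z,T,u)$, where $z\in\mathcal M$, $T$ is a $k$-dimensional subspace and $u\perp T$ is a unit vector. Let $\eta\in(0,1)$ be a constant, fixed in the next lemma. The *sector* of a frame at scale $\delta$ is
$$\{z+w:\ R-\eta\delta\le|w|\le R,\ \ |\Pi_Tw|\le\eta\sqrt\delta,\ \ \langle w,u\rangle\ge3R/4\}.$$
It is a simple subset of $S$ and increases with $\delta$. For small $\delta$, its volume is at least $c\delta^{(k+2)/2}$. Two frames are *$\delta$-close* if
$$|z-\tilde z|\le\eta\sqrt\delta,\qquad\|\Pi_T-\Pi_{\tilde T}\|\le\eta\sqrt\delta,\qquad|u-\tilde u|\le1/4.$$

The next lemma says that a tube that is too thin misses a sector near every point of $\mathcal M$, at some scale.

**Lemma 3.4.** *The constant $\eta$ can be chosen so that the following holds. Let $\mathcal M,\mathcal M'$ be $k$-regular, with $d_H(\mathcal M,\mathcal M')\le CH$, and let $R'\le R-\varepsilon$. For every $x\in\mathcal M$ there are $\delta\in[\varepsilon,\varepsilon+CH]$ and a frame $(z,T,u)$ satisfying*
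$$|z-x|\le\sqrt\delta,\qquad\|\Pi_T-\Pi_{\operatorname{Tan}(\mathcal M,x)}\|\le50\sqrt\delta,\tag{2}$$
*such that the sector at scale $\delta$ of every frame $\delta$-close to it is disjoint from $B(\mathcal M',R')$.*

Proof: Let $z$ maximize $\operatorname{dist}(y,\mathcal M')-|y-x|^2$ over $y\in\mathcal M$. Write $z=p+bu$, where $b=\operatorname{dist}(z,\mathcal M')$ and $u$ is a unit normal of $\mathcal M'$ at $p$. Put $T=\operatorname{Tan}(\mathcal M',p)$, $N=T^\perp$ and $\delta=b+\varepsilon$. Comparison with $y=x$ gives $|z-x|^2\le b\le\delta$.

Let $y\in\mathcal M\cap B(x,3\sqrt\delta)$. By maximality, $y$ is within $10\delta$ of some $y'\in\mathcal M'$, and then $|y'-p|\le5\sqrt\delta$. Theorem 2.1(1) gives $|\Pi_N(y'-p)|\le13\delta$, so
$$|\Pi_N(y-p)|\le23\delta.$$
Now let $t$ be a unit tangent vector of $\mathcal M$ at $y_0\in\{x,z\}$. By Proposition 2.1(2), $y_0+\sqrt\delta\,t$ is within $2\delta$ of such a point $y$. Applying the last bound to $y$ and to $y_0$ gives $|\Pi_Nt|\le48\sqrt\delta$.

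For $y_0=x$ this proves (2), since the two subspaces have equal dimension. For $y_0=z$, together with Theorem 2.1(1), it gives
$$|\Pi_N(\tilde z-z)|\le49\eta\delta\qquad\text{for all }\tilde z\in\mathcal M\cap B(z,\eta\sqrt\delta).$$

Let $y=\tilde z+w$ lie in the sector of a $\delta$-close frame. In what follows, $C$ is independent of $\eta$. We have $|\Pi_Tw|\le2\eta\sqrt\delta$, and hence $|\Pi_Nw|\ge R-C\eta\delta$. The normal $v=\Pi_Nw/|\Pi_Nw|$ satisfies $\langle u,v\rangle\ge1/2$, because $\langle w,u\rangle\ge R/2$. Therefore
$$\langle y-p,v\rangle\ge R+b/2-C\eta\delta.$$
The component of $y-p$ orthogonal to $v$ has length at most $3\eta\sqrt\delta+\delta$. For small $\eta$, inequality (1) yields
$$\operatorname{dist}(y,\mathcal M')\ge R+b/2-\delta/4>R-\varepsilon.\qquad\Box$$

Proof of Theorem 3.1: On $\mathcal E_n$ we have $\hat R_n\le R$. By Lemma 3.3, we may assume that $\mathcal M$ is $k$-regular, and we need only exclude $k$-regular admissible pairs with $R'\le R-\varepsilon$.

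Let $h=n^{-2/(k+2)}\log n$ and fix $x\in\mathcal M$. For each $j\ge0$ with $\delta_j=2^j\varepsilon\le h$, consider the frames satisfying (2) with $\delta=2\delta_j$. By a packing argument, we can select at most $C$ of them so that each is $\delta_j$-close to a selected one. Call the sectors at scale $\delta_j$ of the selected frames the *test sectors* of $x$. They do not depend on the sample, and their total number is
$$L\le C\log(2h/\varepsilon)\le Cc_*\sqrt{\log n}.$$

Suppose that $\mathcal E_n$ holds and that a pair as above exists. Lemma 3.4 provides a sector at scale $\delta$ with no sample point, so $\mathcal E_n$ forces $\delta\le h$. Taking $\delta_j\le\delta<2\delta_j$, the lemma shows that some test sector of $x$ has no sample point. It therefore suffices to find one $x$ whose test sectors all meet the sample.

A point $z+w$ in a test sector of $x$ is within $C\sqrt h$ of $x+\Pi_{\operatorname{Nor}(\mathcal M,x)}w$, whose projection onto $\mathcal M$ is $x$. By Theorem 2.1(3), points more than $C\sqrt h$ apart thus have disjoint test sectors. By Proposition 2.1(2), a continuous curve $s\mapsto\pi(x+st)$, with $t$ a unit tangent vector, reaches distance $1/8$ from $x$. So we can fix at least $ch^{-1/2}\ge n^{1/(k+3)}$ points with mutually disjoint test sectors.

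Replace $n$ by an independent Poisson sample size of mean $n/2$, which exceeds $n$ with exponentially small probability. The events attached to the fixed points become independent. Each test sector has mass at least $\lambda/n$, where
$$\lambda=c\,e^{-(k+2)c_*\sqrt{\log n}/2}\le1.$$
Inside the $L$ test sectors of a point, choose disjoint subsets of mass $\lambda/(nL)$. All of them are hit with probability at least $(\lambda/(4L))^L\ge n^{-Cc_*^2}$.

Choose $c_*$ so that $Cc_*^2\le1/(2k+6)$. The probability of failing at every fixed point is then at most $\exp(-n^{1/(2k+6)})$. $\Box$

## 4 Lower Bound

We now show that Theorem 3.1 cannot be improved, except for the value of $c_*$.

**Theorem 4.1.** *Assume $f_0\le(2\cdot4^d\omega_d)^{-1}$. In either model there is $C_*>0$ with the following property. For every $R\in[R_-,R_+)$ and all large $n$, there are $\varepsilon\ge\varepsilon_n(C_*)$ and priors $\varpi_0,\varpi_1$ on $\mathcal P$, concentrated on laws with radius $R$ and $R+\varepsilon$ respectively, such that*
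$$\mathrm{TV}\Big(\int P^{\otimes n}\,d\varpi_0(P),\ \int P^{\otimes n}\,d\varpi_1(P)\Big)\longrightarrow0.$$

The general model contains the $(d-1)$-manifold model, so we work in the $k$-manifold model. The proof occupies the next two subsections. Put
$$K=\lceil\sqrt{\log n}\rceil,\quad\ell=(e^{-3K}/n)^{1/(k+2)},\quad\sigma=n^{-2},\quad\rho=R-\sqrt d\,\sigma,\quad\gamma=1/100.$$
Let $\mathcal M_0$ be a round $k$-sphere of radius $2$ centred at the origin. It has reach $2$, and we denote its nearest point map by $\pi_0$.

Tile $\mathbb R^d$ by cubes of side $\sigma$. The *sites* are the centres $y$ of these cubes with $|\operatorname{dist}(y,\mathcal M_0)-\rho|\le\ell^2$. They form a graph $V$, in which distinct sites $y,y'$ are adjacent when $|\pi_0(y)-\pi_0(y')|\le5\ell$. If $\Delta$ is the maximal degree, comparing volumes gives
$$|V|\sigma^d\le C\ell^2,\qquad\Delta\sigma^d\le C\ell^{k+2}.\tag{3}$$
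Connectedness and components of sets of sites refer to this graph. A set is *sparse* if its components have at most $K$ sites.

### 4.1 Bending the manifold

For a smooth map $g:\mathbb R^d\to\mathbb R^d$, write
$$\mathcal M_g=(\mathrm{id}+g)(\mathcal M_0),\qquad d_g=\operatorname{dist}(\cdot,\mathcal M_g),\qquad\|g\|_*=\max\{\|Dg\|_\infty,\|D^2g\|_\infty\}.$$
Call $g$ *mild* if $\|g\|_\infty\le\gamma\ell^2$ and $\|g\|_*\le\gamma$. In that case $\mathcal M_g$ has reach at least $3/2$ by Theorem 2.1(4), so $\mathcal M_g\in\mathfrak M$.

For $y\in V$ and $x\in\mathcal M_0$, Theorem 2.1(1), rescaled to reach $2$, gives
$$|y-x|^2\ge|y-\pi_0(y)|^2+|x-\pi_0(y)|^2/2.$$
If $|x-\pi_0(y)|\ge\ell/2$, then $|y-x|\ge|y-\pi_0(y)|+\ell^2/24$. Since $2\gamma<1/24$, we obtain the following locality property.

**(L)** For mild $g$ and $y\in V$, the minimum of $|y-x-g(x)|$ over $x\in\mathcal M_0$ is attained only in $B(\pi_0(y),\ell/2)$. In particular, $d_g(y)$ depends only on the restriction of $g$ to that ball.

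The next lemma brings the manifold closer to any $m$ sites at once, even if they lie on opposite sides of it. We add a wave that almost vanishes at all their projections, so that the manifold tilts there while hardly moving.

**Lemma 4.1.** *There is a constant $D$ with the following property. Let $g$ be mild, $m\ge1$, $y_1,\dots,y_m\in V$, $0<\kappa\le1/2$ and $0<b\le\ell^2$. Then there is a smooth $\psi$, vanishing outside $\bigcup_jB(\pi_0(y_j),2\ell)$, with $\|\psi\|_\infty\le b$, $\|\psi\|_*\le\kappa$ and*
$$d_{g+\psi}(y_j)\le d_g(y_j)-b\kappa^{Dm},\qquad j=1,\dots,m.$$

Proof: Write $y_j=x_j+g(x_j)+r_jv_j$, where $x_j\in\mathcal M_0$, $r_j=d_g(y_j)\in[R_-/2,1]$ and $v_j$ is a unit normal of $\mathcal M_g$. Let $t_j$ be a unit tangent vector of $\mathcal M_0$ at $x_j$.

For $\xi$ uniform on the unit sphere and any unit vector $t$, the expectation of $\log|\langle\xi,t\rangle|$ is a finite constant. By averaging, there are unit vectors $\xi,\xi'$ such that the numbers $a_j=|\langle\xi,t_j\rangle\langle\xi',v_j\rangle|\le1$ satisfy $\prod_ja_j\ge c^m$.

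Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ within distance $\ell$ of the points $\pi_0(y_j)$ and to $0$ beyond distance $2\ell$. By mollifying an indicator, we can arrange that $\|D^i\chi\|_\infty\le C\ell^{-i}$ for $i=1,2$. For an integer $L\ge1$, put $\lambda=\sqrt b/L\le\ell$ and
$$\psi(x)=\mu\lambda^2\chi(x)\sin(\langle x,\xi\rangle/\lambda)\,\xi',\qquad\mu=\kappa/C.$$
If $C$ is large enough, the two norm bounds hold for every $L$.

Let $c_1=R_-^2/4096$. By Dirichlet's pigeonhole argument for simultaneous approximation, there is an integer
$$1\le L\le\prod_j\Big\lceil\frac{2\pi}{c_1\mu a_j^2}\Big\rceil\le(C/\kappa)^m$$
such that each $L\langle x_j,\xi\rangle/\sqrt b$ is within $c_1\mu a_j^2$ of $2\pi\mathbb Z$. Set $\zeta_j=\mu\lambda a_j\le1$. By (L), $\chi=1$ near $x_j$, so
$$|\psi(x_j)|\le c_1\zeta_j^2,\qquad|\langle v_j,D\psi(x_j)t_j\rangle|\ge\zeta_j/2.$$

Let $\Gamma(s)$ be the image under $\mathrm{id}+g+\psi$ of the unit speed great circle leaving $x_j$ in the direction $t_j$. Put $F(s)=|y_j-\Gamma(s)|^2$. We have $|\Gamma'|\le2$, $|\Gamma''|\le2$ and $|y_j-\Gamma|\le6$, so $|F''|\le32$. Since $v_j$ is orthogonal to $(I+Dg(x_j))t_j$,
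$$F(0)\le r_j^2+3c_1\zeta_j^2,\qquad|F'(0)|\ge r_j\zeta_j-4c_1\zeta_j^2\ge R_-\zeta_j/4.$$
Consequently $\min F\le F(0)-F'(0)^2/64\le r_j^2-c_1\zeta_j^2$, and $d_{g+\psi}(y_j)\le r_j-c_1\zeta_j^2/2$.

Finally, $\zeta_j^2=b\mu^2a_j^2/L^2$, with $a_j\ge c^m$ and $L\le(C/\kappa)^m$. As $\kappa\le1/2$, this gives $c_1\zeta_j^2/2\ge b\kappa^{Dm}$ for a suitable constant $D$. $\Box$

We shall apply this lemma up to $K$ times in succession while keeping the curvature bounded. Taking $\kappa$ of order $1/K$ each time would lose more than the factor $e^{-O(K)}$ that we can afford. Instead, as in [4], we give the sites levels, and make many small corrections and few large ones.

Let $J=\lceil\log_2K\rceil$ and $b_J=\gamma\ell^2/K$. For $j=J,\dots,0$ define
$$\kappa_j=\gamma4^{j-J-1},\qquad\phi(j)=\gamma2^j4^{-J},\qquad b_{j-1}=\frac{b_j\kappa_j^{D2^j}}{2K}.$$
Put $\phi(-1)=0$ and $\varepsilon=b_{-1}$. Since $\sum_{j=0}^J2^j(J-j+1)\le4\cdot2^J\le8K$, we have $\varepsilon\ge\ell^2e^{-CK}$. Hence
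$$\varepsilon_n(C_*)\le\varepsilon\le\gamma\ell^2\tag{4}$$
for some constant $C_*$.

**Definition 4.1.** Let $A\subset V$ with $|A|\le K$. A *record* for $A$ consists of a smooth map $g$ and levels $\operatorname{lev}:A\to\{0,\dots,J\}$ such that

1. $g$ vanishes outside $B(\pi_0(A),2\ell)$, $\|g\|_\infty\le|A|b_J$, and $\|g\|_*\le\sum_{y\in A}\phi(\operatorname{lev}y)$;
2. $d_g(y)\le\rho-(K-|A|)\,b_{\operatorname{lev}(y)-1}$ for every $y\in A$.

The map of a record is mild, because $K\phi(J)\le\gamma$.

**Lemma 4.2.** *Suppose that $A$ has a record with map $g$. Let $A\subsetneq Y\subset V$, with $|Y|\le K$ and $d_g\le\rho+\varepsilon$ on $Y$. Then $Y$ has a record.*

Proof: Give the sites of $Y\setminus A$ level $-1$. Let $j\ge0$ be the least integer such that at most $2^j$ sites of $Y$ have level at most $j$. Then $j\le J$. Moreover, more than $2^{j-1}$ sites have level at most $j-1$. This follows from minimality if $j\ge1$, and from $Y\ne A$ if $j=0$.

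Apply Lemma 4.1 to the sites of level at most $j$, with $\kappa=\kappa_j$ and $b=b_j$. Replace $g$ by $g+\psi$, and give all these sites level $j$.

The sum of $\phi$ over the sites increases by at least $2^{j-1}\phi(j)/2=\kappa_j$, and $\|\psi\|_\infty\le b_J$. So condition 1 holds. A corrected site satisfies
$$d_{g+\psi}(y)\le\rho+\varepsilon-2Kb_{j-1}\le\rho-Kb_{j-1}.$$
At a site of level $i>j$, the distance increases by at most $b_j\le b_{i-1}$, which is allowed because $|Y|\ge|A|+1$. So condition 2 holds as well. $\Box$

Fix one record, with map $g_Z$, for each connected set $Z$ that has one. Let $\mathcal F$ be the family of sparse sets all of whose components have records, including the empty set. For $A\in\mathcal F$, let $g_A$ be the sum of the $g_Z$ over the components $Z$ of $A$. The summands have disjoint supports, so $g_A$ is mild. Define
$$S_A^i=\{y\in V:d_{g_A}(y)\le\rho+i\varepsilon\},\qquad i=0,1.$$

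**Proposition 4.1.** *Let $A\in\mathcal F$.*

1. *Whether $y\in S_A^i$ is unaffected by deleting components of $A$ that contain neither $y$ nor a neighbour of $y$.*
2. *$A\subset S_A^0\subset S_A^1$.*
3. *If $A\subset Y\subset S_A^1$, where $Y$ is connected and $|Y|\le K$, then $Y\in\mathcal F$.*

Proof: Part 1 follows from (L). Part 2 follows from (L) and Definition 4.1. In part 3 we have $|A|\le K$, and (L) shows that $g_A$, with the levels inherited from the components, is a record for $A$. If $Y\ne A$, apply Lemma 4.2. $\Box$

### 4.2 Matching the samples

Let $a=2/(\omega_dR_-^d)$ and $p=an\sigma^d$. Each cube inside the tube will have Poisson intensity of total mass at least $p$. The following lemma, in the spirit of [11], lets such a cube imitate one that is switched off with high probability. We write $\mathrm{Po}(s)$ for the Poisson law with mean $s$, and $\mathrm{Po}(\nu)=\int\mathrm{Po}(s)\,d\nu(s)$.

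**Lemma 4.3.** *There are $0<\theta\le4\cdot6^Kp$ and probability measures $\nu,\nu^*$ on $[p,1]$ such that, with $q=\theta/(1+\theta)$,*
$$\big\|\mathrm{Po}(\nu)-(1-q)\mathrm{Po}(0)-q\,\mathrm{Po}(\nu^*)\big\|_1\le2pe^{-K^2},\qquad\int s\,d\nu(s)\le q.$$

Proof: Let $\tau=e^{-K}/2\ge p$ and $s_j=p+j\tau\le1$ for $0\le j\le K$. The Lagrange coefficients for extrapolation to $0$ are $l_j=\prod_{i\ne j}s_i/(s_i-s_j)$. They satisfy $\sum l_j=1$, $\sum l_js_j=0$ and $l_1<0$. Using $s_i\le(i+1)\tau$, we get
$$|l_j|\le\frac p\tau\binom{K+1}{j+1}\qquad\text{for }j\ge1.$$
The derivative of order $K+1$ of $s\mapsto\mathrm{Po}(s)$ has $\ell^1$ norm at most $2^{K+1}$. The interpolation remainder formula, applied against bounded test functions, gives
$$\Big\|\mathrm{Po}(0)-\sum_jl_j\mathrm{Po}(s_j)\Big\|_1\le\frac{2^{K+1}\prod_js_j}{(K+1)!}\le2p(2\tau)^K=2pe^{-K^2}.$$

Let $l_j^\pm$ be the positive and negative parts, and put $\theta=\sum_jl_j^-$. Since $l_0>0$, we have $\theta\le2^{K+1}p/\tau\le4\cdot6^Kp$. Let $\nu$ give mass $l_j^+/(1+\theta)$ to $s_j$, and let $\nu^*$ give it mass $l_j^-/\theta$. Dividing the last display by $1+\theta$ proves the first claim. The second follows from $\int s\,d\nu=q\int s\,d\nu^*$. $\Box$

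By (3), and because $6<e^2$,
$$(2K+1)\theta|V|=o(n),\qquad e\Delta(2K+1)\theta\le CK6^Ke^{-3K}\le e^{-K}.\tag{5}$$

**Lemma 4.4.** *There are probability laws $Q_0,Q_1$ on $\mathcal F$ with the following property. Draw $A$ from $Q_i$, and form $Y$ by adding to $A$ each site of $S_A^i\setminus A$ independently with probability $q$. Then the two laws of $Y$, for $i=0$ and $i=1$, are at total variation distance $o(1)$.*

Proof: We construct weights $w_i\ge0$ on $\mathcal F$ that are multiplicative over components, with $w_i(\emptyset)=1$. Proceed by induction on size. For connected $Y\in\mathcal F$, set
$$U_i(Y)=\sum_{A\in\mathcal F:\ A\subsetneq Y\subset S_A^i}w_i(A),\qquad w_i(Y)=\max\{U_0(Y),U_1(Y)\}-U_i(Y).$$
Then $w_i(Y)\le(2K)^{|Y|}$. Indeed, for $m=|Y|\le K$, induction gives
$$U_i(Y)\le(2K+1)^m-(2K)^m\le(\sqrt e-1)(2K)^m.$$

For an arbitrary $Y\subset V$, put
$$W_i(Y)=\sum_{A\in\mathcal F:\ A\subset Y\subset S_A^i}w_i(A)\le(2K+1)^{|Y|}.$$
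By Proposition 4.1(1), $W_i$ is multiplicative over the components of $Y$.

Let $Y$ be connected with $|Y|\le K$. If $Y\in\mathcal F$, then $W_i(Y)=U_i(Y)+w_i(Y)$ by Proposition 4.1(2), and this does not depend on $i$. If $Y\notin\mathcal F$, both sums are empty by Proposition 4.1(3). Hence $W_0=W_1$ on all sparse sets.

Now take
$$Q_i(A)\ \propto\ w_i(A)\,q^{|A|}(1-q)^{-|S_A^i|}.$$
The resulting law of $Y$ is
$$\Pr\nolimits_i(Y)=\sum_{A\in\mathcal F:\ A\subset Y\subset S_A^i}Q_i(A)\,q^{|Y|-|A|}(1-q)^{|S_A^i|-|Y|}\ \propto\ \theta^{|Y|}W_i(Y).$$
So the two laws coincide when conditioned on $Y$ being sparse.

It remains to bound the probability that $Y$ is not sparse, which we do by a Peierls argument. For a connected set $Z$, the injection $Y\mapsto Y\setminus Z$ and multiplicativity show that $Z$ is a component of $Y$ with probability at most $\theta^{|Z|}W_i(Z)$. There are at most $|V|(e\Delta)^{m-1}$ connected sets of $m$ sites (see [6]). By (5),
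$$\Pr\nolimits_i(Y\text{ is not sparse})\le(2K+1)\theta|V|\sum_{m>K}e^{-K(m-1)}=o(n)\,e^{-K^2}=o(1).\qquad\Box$$

Proof of Theorem 4.1: Take $\varepsilon$ as in (4). Under hypothesis $i$, draw $A$ from $Q_i$ and let
$$\mathcal T=B(\mathcal M_{g_A},R+i\varepsilon).$$
This tube contains every cube whose centre satisfies $d_{g_A}\le\rho+i\varepsilon$. These are exactly the cubes of the sites in $S_A^i$ and the *inner* cubes, whose centres are at distance less than $\rho-\ell^2$ from $\mathcal M_0$. Call the rest of $\mathcal T$ the *rim*. It lies in $\{|d_{g_A}-\rho-i\varepsilon|\le\sqrt d\,\sigma\}$. Since $\mathcal M_{g_A}$ has bounded volume and reach at least $3/2$, the tube formula bounds the volume of the rim by $C\sigma$.

Given $A$, draw independent masses $s_y$, from $\nu^*$ for $y\in A$ and from $\nu$ for $y\in S_A^i\setminus A$. Define an intensity $\Lambda$ equal to $s_y/\sigma^d$ on the cube of $y\in S_A^i$, to $an$ on the inner cubes and the rim, and to $0$ outside $\mathcal T$. Let $P$ have density $\Lambda/\int\Lambda$.

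*The law $P$ belongs to the model with probability $1-o(1)$.* We have $\Lambda\ge an$ on $\mathcal T$, and $\mathcal T$ contains a ball of radius $R_-$. So
$$\int\Lambda\ge an\operatorname{vol}(\mathcal T)\ge2n.$$
The projections of distinct components of $A$ are $5\ell$-separated, so $|A|\le CK\ell^{-k}=o(n)$. By Lemma 4.3 and (5),
$$\mathbb E\sum_ys_y\le CK\ell^{-k}+q|V|=o(n).$$
With probability $1-o(1)$ we therefore have $\int\Lambda\le2an\operatorname{vol}(\mathcal T)$. Since $\mathcal T\subset B(0,4)$, the density of $P$ on $\mathcal T$ is then at least $(2\cdot4^d\omega_d)^{-1}\ge f_0$.

*The two Poisson mixtures are close.* Consider a Poisson process with the random intensity $\Lambda$. The rim is empty with probability $1-O(n\sigma)=1-o(1)$. The process on the inner cubes is independent of the rest and has the same law under both hypotheses. On the cubes of the sites, the points are uniform given the counts. So only these counts need to be compared.

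By Lemma 4.3, their law is within $2p|V|e^{-K^2}\le C\ell^2$ of the following one. Draw $Y$ as in Lemma 4.4, give its sites independent $\mathrm{Po}(\nu^*)$ counts, and give all other sites count zero. The step from $Y$ to the counts does not depend on $i$. By Lemma 4.4, the two mixed Poisson processes are at total variation distance $o(1)$.

*Return to a fixed sample size.* Since $\int\Lambda\ge2n$, the process has at least $n$ points with probability $1-o(1)$. Given $\Lambda$ and this event, $n$ of its points, chosen at random without replacement, form an independent sample from $P$. So the two mixtures of $P^{\otimes n}$ are at distance $o(1)$. Finally, let $\varpi_i$ be the law of $P$ conditioned on $P\in\mathcal P$. This changes each mixture by $o(1)$. $\Box$

### 4.3 Minimax risk and interior detection

We now combine the two bounds.

**Theorem 4.2.** *Assume $f_0\le(2\cdot4^d\omega_d)^{-1}$, and consider independent samples in either model.*

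1. *There are $c,C>0$ such that, for all large $n$,*
$$n^{-2/(k+2)}e^{-C\sqrt{\log n}}\le\inf_{\tilde R_n}\sup_{P\in\mathcal P}\mathbb E_P|\tilde R_n-R|\le n^{-2/(k+2)}e^{-c\sqrt{\log n}},$$
*where the infimum is over all estimators. In the general model, $k+2=d+1$.*

2. *Let $R\in[R_-,R_+)$ be known, and let the sample have support $B(\mathcal M,R)$ and density at least $f_0$ there. Consider testing $\mathcal M\in\mathfrak M$ against the alternatives with nonempty interior*
$$\mathcal M=B(\mathcal N,t),\qquad\mathcal N\in\mathfrak M,\qquad t_n\le t\le R_+-R.$$
*If $t_n>\varepsilon_n(c_*)$, the test that rejects when $\hat R_n>R$ has both maximal error probabilities $O(n^{-\beta})$, for every $\beta$. If $0<t_n\le\varepsilon_n(C_*)$, the two maximal error probabilities of any test add up to at least $1-o(1)$.*

Proof:

1. By Theorem 3.1, the risk of $\hat R_n$ is at most $\varepsilon_n(c_*)+n^{-1}\le\varepsilon_n(c_*/2)$. By Theorem 4.1, every estimator errs by at least $\varepsilon/2$ with probability at least $1/2-o(1)$ under one of the two priors. Its maximal risk is therefore at least $\varepsilon_n(C_*+1)$.

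2. Since $B(B(\mathcal N,t),R)=B(\mathcal N,R+t)$, the alternatives are exactly the laws in $\mathcal P$ with radius at least $R+t_n$. Apply Theorems 3.1 and 4.1. $\Box$

**Note:** The densities constructed in Theorem 4.1 have high, narrow peaks of vanishing total mass. The hypotheses of [2, Theorem 3] and [9, Theorem 3.3] allow them. If a uniform upper bound on the density is added, Theorem 3.1 still holds, but our lower bound does not apply, and we do not determine the minimax rate in that smaller model. Nor do we identify the best constant in front of $\sqrt{\log n}$.
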